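# Out of the Trap: A Compound-Interest Law for Harmless Recovery from Prefix-Cache Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A FIFO server for LLM agents can fall into a trap in which every turn misses the prefix cache and the backlog grows by a factor $z$, a Perron root, per cycle. The known exits refuse sessions or hold them back. We ask whether any turn has to lose. Our model has one unit-speed server, a cache for $m+1$ whole sessions, Poisson arrivals, bounded turn counts and i.i.d. tool times of finite variance. A schedule is *$d$-harmless* if it finishes every turn at most $d$ seconds later than the trap would on the same input. At every load between the all-miss capacity and the server's best batch throughput, with $m\ge1$ and $m+d\le n$, the fastest $d$-harmless exit from a trap of $n\to\infty$ sessions takes, with high probability, time of order
$$n\Big(\frac n{m+d}\Big)^{\theta},\qquad \theta=\frac{\log z}{\log(R/z)},$$
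where $R$ is the largest ratio of miss cost to hit cost. The lower bound holds for clairvoyant schedules. An online scheduler attains it by spending the time that each hit saves on further hits. Always $\theta<1$, so the trap can be emptied in subquadratic time without delaying a single turn. For zero tool times and one extra cache slot, we also show that every online scheduler can be made stable at any load below the all-hit capacity, at an added delay with a uniform exponential tail. We report no engine experiments.

## 1 Introduction

An agent's follow-up turn is cheap if its context is still cached and expensive otherwise. When a FIFO queue is long, each context is evicted before its session is served again, and the extra work keeps the queue long. Valse and Jannesari [1] observed this trap on serving engines, as did Lu et al. [2] and Huang and Liu [3]. In the idealization of [1], model F, the trap has an exact law: above the all-miss capacity, successive FIFO cycles lengthen asymptotically by a Perron root $z>1$.

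Two exits are tested in [1]. Stopping arrivals turned away 355–378 sessions. A session cap turned away none, but held each paused session for 386–569 s on average.

**The question.** Can the trap be left without making any turn later than it would have been inside it? The trapped server never idles, so its completion times form a list of deadlines with no slack. Keeping a few contexts cached adds only a bounded number of hits to each of the ever longer cycles. Some delay therefore appears necessary.

This reasoning overlooks reinvestment. A follow-up served early, as a hit, costs $h$ seconds now and removes a miss of $c$ seconds from the next cycle. Those $c$ seconds can pay for $c/h$ further hits. Slack thus earns compound interest, and recovery is a race between the interest factor and $z$.

**Contributions.**

1. **An exit that delays no turn** (§2). In a stochastic version of model F with a cache, at every load below the batch capacity defined there, an online scheduler empties a large trap with high probability. On every sample path, it finishes each turn no later than the trap would (Theorem 1(b) with $d=0$).
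2. **The price of speed** (§2). We determine the optimal exit time up to a constant factor, jointly in the backlog, the cache size and the permitted delay. Knowing the future does not improve its order. With a cache that is small relative to the backlog, an exit in linear time must delay some turn by a linear amount (Corollary 2).
3. **Schedulers other than FIFO** (§3). With zero tool times and one extra slot, any online scheduler can be converted into a stable one below the all-hit capacity. The added delay has an exponential tail, uniformly in the scheduler, the backlog and the time (Theorem 3).

## 2 Model X: a compound-interest law for the exit

**Model X.** A session has $T\le K$ turns, where $K\ge2$, $G_k=P(T\ge k)$ and $G_K>0$. Its $k$th turn has *type* $k$.

- **(X1)** Fresh sessions arrive as a Poisson process of rate $\lambda$. A follow-up becomes ready a tool time $Z\ge0$ after its predecessor completes. Tool times are i.i.d. with $E[Z^2]<\infty$. Arrivals, turn counts and tool times are independent.
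- **(X2)** One unit-speed server runs one turn at a time, without preemption.
- **(X3)** The cache has $m+1$ slots. A session holds a slot while it is served, and the scheduler may let it keep the slot afterwards. A turn *hits* if its session has kept the slot since its previous turn.
- **(X4)** A turn of type $k\ge2$ costs $h_k>0$ if it hits and $c_k>h_k$ if it misses. A first turn costs $h_1=c_1>0$.
- **(X5)** At time 0 the cache is empty and $n$ sessions each have a ready turn. The types are arbitrary, and each turn count is conditioned on reaching the given type.

An *online* scheduler knows the parameters and may randomize. It sees arrivals, ends of sessions and ends of tool calls only when they occur.

**Capacities.** The all-miss and all-hit capacities are
$$\lambda_{\rm miss}=\Big(\sum_kc_kG_k\Big)^{-1},\qquad \lambda_{\rm hit}=\Big(\sum_kh_kG_k\Big)^{-1}.$$
The *batch capacity* $\mu_m$ is the supremum of $B/E[\text{makespan}]$ over all $B$ and all online schedulers that serve $B$ fresh sessions with no other arrivals. Then $\mu_m\le\lambda_{\rm hit}$, with equality if $Z=0$. Under a full session cap of size $m+1$, the server idles only while all admitted sessions are in tool calls. Letting $B\to\infty$ gives
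$$\frac1{\mu_m}\le\frac1{\lambda_{\rm hit}}+\frac{(E[T]-1)E[Z]}{m+1}.$$
So every $\lambda<\lambda_{\rm hit}$ lies below $\mu_m$ for some $m$.

**The reference and harm.** The *reference* is the trap: it serves the same input in FIFO order, with a fixed rule for ties, and every turn misses. Number its turns in the order in which they join the queue. Turn $i$ is served during $[b_i,F_i]$, and $F_0=0$. Let $\phi(i)$ be the number of turns that have joined by time $F_i$, so that $\phi(0)=n$ and $\phi$ advances by one cycle. Let $V(t)$ be the reference's pending work.

A schedule is **$d$-harmless** if it completes every turn $i$ by time $F_i+d$. This covers the initial backlog and all later arrivals.

The growth factor $z$ of [1] and the interest factor $R$ are defined by
$$\lambda\sum_kc_kG_kz^{-k}=1,\qquad R=\max_k\frac{c_k}{h_k}.$$

**Lemma 1 (the savings recursion).** *For a $d$-harmless schedule, let $S(i)$ be the sum of $c_k-h_k$ over its hits among turns $1,\dots,i$. If the reference is busy throughout $[0,F_i]$, then*
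$$S(\phi(i))+d\le R\,\big(S(i)+d\big)+(m+1)c_{\max}.$$

**Proposition 1 (interest outruns growth).** *If $\lambda_{\rm miss}<\lambda<\lambda_{\rm hit}$, then $1<z<\sqrt R$. Hence $\theta=\log z/\log(R/z)$ lies in $(0,1)$. Its supremum over workloads and such loads is 1.*

Below, *with high probability* (w.h.p.) means with probability tending to 1 as $n\to\infty$, uniformly in $m$, $d$ and the initial types.

**Theorem 1 (the compound-interest law).** *In model X, fix the workload, an integer $m_0\ge1$ and a rate $\lambda\in(\lambda_{\rm miss},\mu_{m_0})$. There is a constant $C$ such that the following holds for all $m\ge m_0$ and $d\ge0$ with $m+d\le n$. Put*
$$\tau=n\Big(\frac n{m+d}\Big)^{\theta}.$$

*(a) W.h.p., every $d$-harmless schedule, even one chosen with knowledge of the whole input, has at least $(n+t)/C$ sessions present at every time $t\le\tau/C$.*

*(b) There is an online scheduler that is $d$-harmless on every input. W.h.p. it empties the system by time $C\tau$ and from then on runs forever as a positive recurrent batch queue.*

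**Corollary 2 (the two ends of the trade-off).** *Under the assumptions of Theorem 1:*

*(a) For fixed $m$ and $d=0$, the optimal exit time is w.h.p. of order $n^{1+\theta}=o(n^2)$.*

*(b) For every $A$ there is $\varepsilon>0$ such that, w.h.p., every schedule with $m\le\varepsilon n$ that empties the system by time $An$ finishes some turn more than $\varepsilon n$ later than the reference.*

**Remark 1 (the first spare slot).** With $Z=0$, Theorem 1 applies with $m=1$ at every load in $(\lambda_{\rm miss},\lambda_{\rm hit})$. With $m=d=0$, in contrast, w.h.p. the only harmless schedule is the trap itself. The reference is also not given a smaller cache: if $m=o(n)$, then w.h.p. FIFO with least-recently-used (LRU) eviction and the same $m+1$ slots never hits, so it coincides with the reference.

**Proof idea.** Apart from the $m+1$ contexts in the cache, each hit in the next cycle must be paid for out of earlier savings. This is Lemma 1. After $j$ cycles the savings are at most of order $(m+d)R^j$, while the trap has size of order $nz^j$. The two become comparable at time $\tau$.

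The scheduler simulates the reference and tracks its own lead over it. It first compounds this lead by hits of the most profitable type. Once the lead is a fixed fraction of a cycle, it moves a growing random fraction of the sessions to batch service, until all are served that way. Appendix A contains the proofs.

**What is new.** The root $z$ is from [1], where its equation is traced to Khanin et al. [4]. Taking deadlines from a simulated scheduler [5–7] and spending their slack [8] are established techniques. Growth under reinvestment is a classical subject in economics [9]. To our knowledge, the existence of a harmless exit and the two-sided law for its duration are new.

**The size of the exponent.** For its 300k-token cell at 1.65 times the measured all-miss rate, [1] reports $1-1/z=0.022$ and $c_{60}/c_1\ge17$. If a hit on the last turn costs no more than a first turn, then $R\ge17$ and $\theta<0.01$. This estimate concerns the exponent only, and not the constant $C$.

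## 3 The exit from other schedulers

An operator may want to protect the completion times of a fair-sharing or priority scheduler instead of FIFO. Such a scheduler need not have cycles, and it may be unstable or starve some sessions. A weaker guarantee holds for all of them. Put
$$\rho_h=\frac\lambda{\lambda_{\rm hit}},\qquad \beta=\max_k\frac{c_k}{h_1+\dots+h_k}\ge1 .$$
Thus $\beta=1$ if a miss costs no more than replaying its session with hits.

**Theorem 3 (every scheduler can be stabilized).** *In model X, let $Z=0$, $\rho_h<1$ and $0<a<(1-\rho_h)/(\beta\rho_h)$. There is a constant $C$ with the following property. For every $n\ge1$ and every online scheduler $\Pi$, there is an online scheduler $\Pi'$, using one more slot, such that on the same input:*

*(a) For all $u,x\ge0$,*
$$P\big(\text{some turn that }\Pi\text{ starts by time }u\text{ is unfinished under }\Pi'\text{ at time }u+x\big)\le Ce^{-x/C}.$$

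*(b) W.h.p., $\Pi'$ empties the system by time $Cn^{1+1/a}$ and from then on serves whole sessions in arrival order, as an M/G/1 queue of load $\rho_h$.*

**Proof idea.** Run a random fraction $\epsilon(u)$ of the sessions without interruption, and replay $\Pi$ on the rest. The simulated $\Pi$ does not know which sessions were selected, so removing them frees a fraction $\epsilon$ of its time. Serving them takes only $\rho_h\epsilon$. The difference pays for raising $\epsilon$ like $u^a$. Appendix B contains the proof.

## 4 Related work

**The trap and its exits.** Proposition A of [1], its congestion bound, shows that under its assumptions no online eviction rule lifts a deeply congested FCFS system above the all-miss capacity. Valse, Samani and Jannesari [10] prove that FCFS with LRU eventually loses all reuse above that capacity. They also prove that a pausing gate recovers, under processor sharing and a sufficient load condition. Other exits use admission control with shedding [2], or park sessions between turns [3]. As far as we know, none of these comes with a bound on each turn's delay relative to the trapped run. Lee et al. [11] find experimentally that cache retention can starve agents. Theorem 1 shows that, in model X, recovery need not delay any turn.

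**Dominating a reference schedule.** Packetized fair queueing trails its fluid reference by a bounded time [5]. The Fair Sojourn Protocol finishes every job no later than processor sharing does [6], and Dell'Amico et al. extend this dominance to arbitrary reference policies [7]. For LLM agents, Justitia [12] bounds each agent's delay relative to fair sharing, and Cao et al. [13] combine prefix locality with fairness in the service received. In the dominance results [5–7, 12], a job's size does not depend on the schedule, so reordering cannot raise capacity. Here the reference is unstable and the schedule that dominates it is stable.

## 5 Limitations

**The theory.** Theorem 1 is asymptotic, and we have not estimated its constants. On an event of vanishing probability our scheduler remains harmless but may fail to exit. We do not claim that the exponent in Theorem 3 is optimal, and we have not proved that theorem with tool times.

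**The model.** Model X omits concurrent execution, partial hits and contexts of unequal size. Tool times are the same under both schedules. Costs are known exactly, so on an engine the guarantee would be relative to a cost model of the trap.

## 6 Conclusion

In model X, the trap grows by $z$ per cycle, while reinvested cache savings grow by $R>z^2$. Below the batch capacity, this gap lets a scheduler empty a large trap without finishing any turn later, and it fixes the order of the time required. A cache much smaller than the backlog forces a delay proportional to the backlog only if the exit must take linear time.

## Appendix A. Model X: proofs

Constants $C$ may change from line to line. They depend only on the workload, $\lambda$ and $m_0$. We take $n$ large and write $\sigma=m+d$, $\bar c=\sum_kc_k$ and $r_k=G_{k+1}/G_k$, with $r_K=0$.

### A.1 The stochastic trap

Give a turn of type $k$ the weight
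$$v_k=\lambda\sum_{j\ge k}c_j\frac{G_j}{G_k}z^{k-j-1}>0,$$
which is its reproductive value in the sense of Fisher [14]. Then $v_1=1$ and $zv_k=\lambda c_k+r_kv_{k+1}$. Let $\ell(i)$ be the total weight of turns $1,\dots,i$, so that $i/C\le\ell(i)\le Ci$.

**Lemma 2 (regularity of the reference).** *Let $\lambda>\lambda_{\rm miss}$. There are constants $\kappa>0$ and $C_0\ge1$, and an event $\mathcal E$ of high probability, on which the following hold for all $i\ge0$ and $t\ge0$.*

*(a) $|\ell(\phi(i))-z\ell(i)-\ell(n)|\le C(n+i)^{2/3}$.*

*(b) $\phi(i)-i\ge\kappa(n+i)$ and $V(t)\ge\kappa(n+t)$.*

*(c) For $k<K$ and $C_0n\le x\le y$, at least $\kappa(y-x)-Cy^{2/3}$ of the turns in $(x,y]$ have type $k$ and have a follow-up.*

*(d) The tool call after turn $i$, if there is one, lasts at most $(n+i)^{1/2}$.*

*Proof.* Let $N_k(i)$ count the type-$k$ turns among the first $i$, and let $N_k^+(i)$ count those of them with a follow-up. Stop at the first $i$ with $\phi(i)=i$, if there is one. Up to and including that index, $F_i=\sum_kc_kN_k(i)$, and the processes
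$$\#\{\text{arrivals by }F_i\}-\lambda F_i,\qquad N_k^+(i)-r_kN_k(i)$$
are martingales whose increments have bounded variance. Apply Doob's inequality on each block $2^jn\le n+i<2^{j+1}n$. With probability $1-O(n^{-1/3})$, all these martingales stay within $(n+i)^{2/3}$ of zero. Part (d) fails with probability at most $\sum_{j>n}P(Z^2>j)$, which tends to 0. Let $\mathcal E$ be the event that all these bounds hold.

By (d), at most $C(n+i)^{1/2}$ sessions are in tool calls at time $F_i$. Hence
$$\begin{aligned}N_1(\phi(i))&=N_1(n)+\lambda F_i+O((n+i)^{2/3}),\\ N_{k+1}(\phi(i))&=N_{k+1}(n)+r_kN_k(i)+O((n+i)^{2/3}).\end{aligned}\tag{1}$$
Summing with the weights $v_k$ gives (a). Since $z>1$, part (a) gives $\phi(i)-i\ge(n+i)/C$, so the stopping index is never reached. For $t\in[F_i,F_{i+1})$ we have $V(t)\ge c_{\min}(\phi(i)-i-1)$ and $t\le c_{\max}(i+1)$. This proves (b).

For (c), take $n\le x\le y$, and let $x',y'$ be the largest indices with $\phi(x')\le x$ and $\phi(y')\le y$. By (1), $\phi(i+1)-\phi(i)=O((n+i)^{2/3})$, so $x$ and $y$ are within $Cy^{2/3}$ of $\phi(x')$ and $\phi(y')$. Equation (1) also gives $x'\ge x/C-n$ and $y'-x'\ge(y-x)/C-Cy^{2/3}$. Writing $N_k(x,y]=N_k(y)-N_k(x)$, we obtain
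$$N_1(x,y]\ge\lambda c_{\min}(y'-x')-Cy^{2/3},\qquad N_{k+1}(x,y]\ge r_kN_k(x',y']-Cy^{2/3}.$$
By induction on $k$, $N_k(x,y]\ge(y-x)/C-Cy^{2/3}$ once $x/n$ exceeds a constant. The martingale bound for $N_k^+$ now gives (c). ∎

*Proof of Remark 1.* On $\mathcal E$, each follow-up joins the reference behind at least $\kappa n/2$ other sessions. So LRU with $o(n)$ slots has evicted it before it is served. Now let $m=d=0$, and suppose a harmless schedule agrees with the reference until $F_{i-1}$. Then turn $i$ is not cached, so it must occupy all of $[F_{i-1},F_i]$. Induction finishes the proof. ∎

### A.2 The lower bound

*Proof of Lemma 1.* By time $F_i+d$, turns $1,\dots,i$ are complete and have used $F_i-S(i)$ seconds. All other completed turns have therefore used at most $S(i)+d$ seconds.

The turns in $(i,\phi(i)]$ belong to distinct sessions, and each hit among them has its predecessor among $1,\dots,i$. So at time $F_i+d$, such a hit is either complete or its session holds a slot. A complete hit saves at most $R-1$ times its cost, so these save at most $(R-1)(S(i)+d)$ in total. There are at most $m+1$ others, and each saves at most $c_{\max}$. ∎

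*Proof of Proposition 1.* We have $z>1$ because $\lambda>\lambda_{\rm miss}$. If $R\le z^2$, then $c_kz^{-k}\le h_k$ for every $k$, including $k=1$ since $c_1=h_1$. Summing gives $1\le\lambda/\lambda_{\rm hit}$, a contradiction.

For the supremum, take $T\equiv2$, $h_2=1$ and $c_2=R$, so that $z^2=\lambda h_1z+\lambda R$. Let $h_1\to0$ and $\lambda/\lambda_{\rm hit}\uparrow1$. Then $z^2\to R$ and $\theta\to1$. ∎

*Proof of Theorem 1(a).* Work on $\mathcal E$. Let $q_0=0$ and $q_{j+1}=\phi(q_j)$. For $j\ge1$, Lemma 2 gives $q_j\ge(1+\kappa)^{j-1}n$ and
$$\ell(q_{j+1})\ge z\ell(q_j)\big(1-Cq_j^{-1/3}\big).$$
The product of the last factors is at least $1/2$, so $n+q_j\ge nz^j/C$ for all $j\ge0$. Lemma 1 gives $S(q_j)+d\le C\sigma R^j$. Place $i$ between $q_j$ and $q_{j+1}$, and use $\log R/\log z=1+1/\theta$. This yields
$$S(i)+d\le C\sigma\Big(\frac{n+i}n\Big)^{1+1/\theta}.\tag{2}$$

Given $t$, let $i$ be the largest index with $F_i+d\le t$, or 0 if there is none. Turns $1,\dots,i$ are complete at $t$, and $t\le F_i+c_{\max}+d$. So at most $(S(i)+d+c_{\max})/h_{\min}$ other turns are complete. The turns in $(i,\phi(i)]$ belong to distinct sessions that have arrived by $t$. By (2), the number of sessions present is at least
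$$(n+i)\Big[\kappa-C\,\frac\sigma n\Big(\frac{n+i}n\Big)^{1/\theta}\Big].$$
Here $i\le t/c_{\min}$ and $n+t\le C(n+i)$. If $n/\sigma$ exceeds a suitable constant, the bracket is at least $\kappa/2$ for all $t\le\tau/C$, as required. Otherwise $\tau=O(n)$, and it suffices to note that at least $n/2$ initial sessions remain until time $nh_{\min}/2$. ∎

### A.3 A guard that prevents harm

Put $t^-=\max(t-d,0)$, and let $i(t)$ be the least index that the scheduler has not completed at time $t$. Turn $i(t)$ is *due* if it has joined the reference by time $t^-$. Define the *pointer* and the *credit* by
$$p(t)=\min\{b_{i(t)},\ t^-+V(t^-)\},\qquad \mathrm{cr}(t)=p(t)+d-t .$$
The pointer is nondecreasing. If a turn is due, then $p(t)=b_{i(t)}$. Otherwise $p(t)=t^-+V(t^-)$ and $\mathrm{cr}(t)\ge V(t^-)$. Since $d\le n$, we have $n+t^-\ge(n+t)/2$. So on $\mathcal E$,
$$\mathrm{cr}(t)<\kappa(n+t)/2\quad\Longrightarrow\quad\text{a turn is due at }t.\tag{3}$$

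Whenever the server is free, we allow two kinds of action.

- **(G1)** Serve the due turn. If there is none, idle until there is one.
- **(G2)** Serve a ready turn, or idle, for a duration at most the current credit.

**Lemma 3 (the guard).** *A scheduler that uses only these actions is $d$-harmless on every input. A due turn is always ready, and the due turn and the credit can be determined online.*

*Proof.* Suppose no deadline has been missed by time $t$. Every turn and tool call that ends by $t^-$ in the reference has then ended by $t$ in the real system. So the scheduler can reconstruct the reference up to time $t^-$, including the start times of the turns pending then. For the same reason, a due turn is ready.

We show by induction that the credit is nonnegative at decision times and that no deadline is missed. Initially the credit is $d$.

- Serving a due turn $i$ from a time $t\le b_i+d$ ends by $F_i+d$, and afterwards $p\ge F_i$.
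- Idling under (G1) ends at a time $t$ such that turn $i(t)$ joins the reference at $t^-$. Then $p(t)\ge t^-$.
- An action (G2) begun at $t$ ends by $p(t)+d$. This precedes every outstanding deadline, and the pointer does not decrease. ∎

Our scheduler follows the plan of §A.4, treating a planned idle period as a sequence of idle actions of length at most $c_{\max}$. If an instruction is impossible or is not an allowed action, it abandons the plan and uses (G1) forever. It is therefore $d$-harmless on every input. It remains to show that w.h.p. the plan succeeds.

### A.4 Proof of Theorem 1(b)

**Phase 1: compounding.** This phase ends at the first decision time $t_1$ with $\mathrm{cr}(t_1)\ge\delta(n+t_1)$, for a constant $\delta\le\kappa/2$ fixed below. By (3), on $\mathcal E$ a turn is due at every earlier decision time.

Choose a type $k_*$ that attains $R$, and write $c=c_{k_*}$ and $h=h_{k_*}$. An *opening* is a turn of type $k_*-1$ that has a follow-up. It is recognized when it completes. Except as described next, the scheduler serves due turns as misses and keeps no context.

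Put $i_0=\lceil C_0n\rceil$, and define deterministic sequences by
$$S_0=d,\qquad x_j=\lfloor S_j/h\rfloor,\qquad S_{j+1}=S_j+(c-h)(x_j+m).$$
Stage $j$ starts when exactly the turns $1,\dots,i_j$ are complete. It has three steps.

1. Repeat the following $x_j$ times. Keep the context of the next opening. Serve due turns during its tool call, ignoring other openings. Then serve its follow-up as a hit. We call this a *prepayment*.
2. Keep the contexts of the next $m$ openings, and serve their follow-ups as hits when they are due.
3. Let $i_{j+1}$ be the largest index of a follow-up chosen in this stage. End the stage when turns $1,\dots,i_{j+1}$ are complete.

At most $m+1$ slots are used. The server never idles, so before $t_1$ the credit equals $d$, plus the savings on hits with index below $i(t)$, minus $h$ for each prepaid turn with index above $i(t)$. It thus equals $S_j$ at the start of stage $j$. Before each prepayment of that stage it is at least $S_j-(x_j-1)h\ge h$, so the guard allows the prepayment. Since $m\ge1$,
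$$RS_j\le S_{j+1}\le RS_j+cm,\qquad S_1\ge\sigma/C.\tag{4}$$

Next we bound the length of a stage. Each tool call awaited in step 1 is selected before anything is known about its duration, so these durations are i.i.d. By the strong law, w.h.p. the first $x$ of them total at most $(E[Z]+1)x+n$, for every $x$. Stages $0,\dots,j$ choose at most $S_{j+1}/(c-h)$ openings. Hence stage $j$ passes at most $C(S_{j+1}+n)$ openings before making its last choice.

By Lemma 2(c) and (d), all follow-ups chosen in stage $j$ have therefore joined the reference by time $F_{e_j}$, where
$$e_j=i_j+\big\lceil C\big(S_{j+1}+n+i_j^{2/3}\big)\big\rceil .$$
Every turn served in the stage has index at most $\phi(e_j)$, even if $t_1$ interrupts the stage. With $y_j=\ell(i_j)$, Lemma 2(a) gives
$$y_{j+1}\le\ell(\phi(e_j))\le zy_j\big(1+Cy_j^{-1/3}\big)+C(n+S_{j+1}).$$
Also $i_{j+1}>\phi(i_j)\ge(1+\kappa)i_j$, so the product of the factors $1+Cy_j^{-1/3}$ is at most 2. We iterate, using $S_l\le R^{l-j}S_j$ from (4) and $R>z$:
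$$\ell(\phi(e_{j-1}))\le C\Big(nz^j+\sum_{l=1}^jz^{j-l}S_l\Big)\le C(nz^j+S_j).\tag{5}$$

Let $J$ be the least $j\ge1$ with $S_j\ge nz^j$. Minimality, (4) and $\sigma\le n$ give $S_J\le Cnz^J$ and $(R/z)^J\le Cn/\sigma$. The latter means $z^J\le C(n/\sigma)^\theta$. By (5), $n+t\le C_1nz^J$ throughout stages $0,\dots,J-1$, for a constant $C_1$ that does not depend on $\delta$.

Take $\delta=\min(\kappa/2,1/C_1)$. If stage $J-1$ is completed, then either the credit is $S_J\ge\delta(n+t)$, or no turn is due and (3) applies. In both cases Phase 1 ends. Thus w.h.p.
$$\Lambda:=n+t_1\le C\tau,\qquad \mathrm{cr}(t_1)\ge\delta\Lambda .$$

**Phase 2: conversion.** Since $\lambda<\mu_{m_0}$, we can fix $B$ and an online scheduler with $m_0+1$ slots that finishes $B$ fresh sessions in mean time $\rho_*B/\lambda$, where $\rho_*<1$.

A session served alone, from any point of its life, finishes within a time $W$ equal to $\bar c$ plus the sum of its tool times. By the strong law there is a constant $C_2\ge1$ such that, w.h.p. and for all $s$, the sums of $W$ and of $W^2$ over the sessions arrived by time $s$ are at most $C_2(n+s)$.

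At time $t_1$, release all slots. Give every present and future session an independent uniform label in $[0,1]$. Assume without loss of generality that $\delta\le1$, and put
$$\eta=\frac{\delta(1-\rho_*)}6,\qquad L=\eta\Lambda,\qquad s_r=t_1+rL,\qquad g_r=s_r+\delta\Lambda-d,$$
$$\epsilon_0=\frac\eta{2C_2},\qquad \epsilon_r=\min\Big\{1,\ \epsilon_{r-1}\Big(1+\frac{(1-\rho_*)\eta}{2C_2(1+r\eta)}\Big)\Big\}.$$
The harmonic series diverges, so $\epsilon_{r_*}=1$ for a constant $r_*$.

Round $r$ is the interval $[s_r,s_{r+1})$. In round 0, finish the sessions present at $s_0$ with label at most $\epsilon_0$, one at a time, and then idle. In round $r=1,\dots,r_*$, do the following.

1. Finish the sessions that arrived during round $r-1$ and have label at most $\epsilon_r$. Use batches of $B$, and serve the remainder singly.
2. Finish, one at a time, all other sessions that arrived by $s_r$ and have label at most $\epsilon_r$. Those still present have labels in $(\epsilon_{r-1},\epsilon_r]$.
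3. Serve due turns until $p\ge g_r$, and then idle until $s_{r+1}$.

Suppose no round has overrun so far. Since $p(t_1)\ge g_0$, the credit stays at least $\delta\Lambda-2L\ge c_{\max}$, so the guard allows every action. In step 3, $p<g_r$ implies $\mathrm{cr}<\delta\Lambda$, so a turn is due by (3).

A session that arrives after $s_r$ starts in the reference no earlier than $s_r+V(s_r)>g_r$. It is therefore not served in round $r$. It follows that the sessions in step 1 are fresh, and that step 3 serves only sessions with labels above $\epsilon_r$.

We now bound the duration of each step, with errors $o(\Lambda)$ in probability.

- *Step 1* takes $\rho_*\epsilon_rL+o(\Lambda)$, by the law of large numbers. Here we use that $t_1$ is a stopping time, so later sessions form an independent marked Poisson process.
- *Step 2* takes at most $(\epsilon_r-\epsilon_{r-1})C_2\Lambda(1+r\eta)+o(\Lambda)\le(1-\rho_*)\epsilon_rL/2+o(\Lambda)$. This is Chebyshev's inequality over the labels, conditionally on the input. In the same way, the work in round 0 takes at most $L/2+o(\Lambda)$.
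- *Step 3* serves only turns with $b_i\in[g_{r-1},g_r)$. All such turns cost at most $L+c_{\max}$ together, and at most $\bar c$ per session. Chebyshev's inequality over the labels bounds its duration by $(1-\epsilon_r)L+o(\Lambda)$.

The sum is at most $L-(1-\rho_*)\epsilon_0L/2+o(\Lambda)<L$. The number of rounds is constant, so w.h.p. none overruns. At time $s_{r_*+1}$, the only sessions left are those that arrived during round $r_*$. They are fresh, and w.h.p. there are at most $2\lambda L$ of them.

**Phase 3: the stable queue.** From now on, serve the oldest $B$ waiting sessions as a batch if there are that many. Otherwise serve the oldest alone, or wait for an arrival.

The number waiting at the end of each such service is a Markov chain. At states $\ge B$ its increments are i.i.d. with mean $-B(1-\rho_*)$. At smaller states they have finite mean, and state 0 can be reached from every state. So the queue is positive recurrent, and the cycles between successive emptyings are i.i.d. with finite mean.

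By the law of large numbers, w.h.p. the system empties within $2L/(1-\rho_*)$ of the start of this phase. That time is at most $C\Lambda\le C\tau$, and it exceeds $s_{r_*}$ by at most $3L/(1-\rho_*)=\delta\Lambda/2$. By the strong law, w.h.p. every later cycle that starts at a time $s$ lasts at most $\kappa(n+s)/2$.

Hence for every $t$ in Phase 3 there is $s\le t$, with $t-s\le\kappa(n+s)/2$, such that all sessions arrived by $s$ are finished at $t$. Then $b_{i(t)}\ge s+V(s)$, and
$$\mathrm{cr}(t)\ge\min\{V(s)-(t-s),\ V(t^-)\}\ge\kappa n/2 .$$
So the guard never interrupts Phase 3. ∎

*Proof of Corollary 2.* Part (a) follows from Theorem 1 and Proposition 1. For (b), apply Theorem 1(a) with $m=\lfloor\varepsilon n\rfloor$ and $d=\varepsilon n$, choosing $\varepsilon\le1/2$ so that $(2\varepsilon)^{-\theta}>CA$. A schedule that uses fewer slots is also a schedule for this $m$. ∎

## Appendix B. Proof of Theorem 3

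Put $\rho'=\rho_h(1+a\beta)<1$. Choose $\eta\in(0,1)$ with $(1+\eta)\rho'<(1-\eta)^2$. Let $t_0=An$, where the constant $A$ satisfies $\bar c\le\beta\rho_hA$ and $(1+c_{\max}/A)^{-a}\ge1-\eta$. Define
$$\epsilon(u)=\min\{1,\ n^{-1}(1+u/t_0)^a\}.$$

**The scheduler.** Give each session a uniform label $U$, independent of the input and of $\Pi$. The session is *promoted* at the first time $u$, at or after its arrival, with $\epsilon(u)\ge U$. Form two kinds of time-stamped jobs.

- A turn that $\Pi$ starts before its session's promotion is a *replay job*, stamped with that start time. It runs with the cache status it has under $\Pi$.
- All other turns of the session form one *finishing job*, stamped with the promotion time. They run consecutively in the extra slot.

The scheduler $\Pi'$ serves the jobs in order of their stamps, each as early as possible but not before its stamp. It is online: every turn that $\Pi$ completes before a given stamp belongs to a job with an earlier stamp, so its outcome is known when it is needed.

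Let $\mathcal W(u)$ be the workload of this queue of jobs at time $u$. A turn that $\Pi$ starts by $u$ belongs to a job stamped by $u$, so $\Pi'$ finishes it by $u+\mathcal W(u)$. For (a), it suffices to bound the tail of $\mathcal W(u)$.

**The workload.** Fix $u$. For $s\in[0,u]$ put $I(s)=\int_s^u\epsilon(r)\,dr$. Let $Y(s)$ be the time in $[s,u]$ during which $\Pi$ is idle or serves turns that are not replay jobs.

Let $w=\sum_{k\le T}h_k$ be a session's all-hit work. Charge its finishing job $\bar c$ if it is an initial session, $w$ if it is a new session promoted on arrival, and $\beta w$ otherwise. By the definition of $\beta$, each charge is at least the job's cost. Let $X(s)$ be the total charge stamped in $[s,u]$.

The replay jobs stamped in $[s,u]$ cost at most $u-s-Y(s)+c_{\max}$. The workload formula for a single-server queue therefore gives
$$\mathcal W(u)\le c_{\max}+\sup_{0\le s\le u}\big(X(s)-Y(s)\big).\tag{6}$$

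Since $(r+t_0)\epsilon'(r)\le a\epsilon(r)$ and $n\epsilon(0)=1$,
$$E[X(s)]\le\rho_hI(s)+\int_s^u(\beta\rho_hr+n\bar c)\,\epsilon'(r)\,dr+\bar c\ \le\ \rho'I(s)+\bar c .$$
The variable $X(s)$ is a sum of bounded nonnegative terms over a marked Poisson process and $n$ independent initial sessions.

Now condition on the input and the run of $\Pi$. Then $Y(s)$ is the idle time plus a sum, over sessions, of independent variables in $[0,\bar c]$. A turn that $\Pi$ starts at time $b$ fails to be a replay job with probability $\epsilon(b)$. This is at least $(1-\eta)\epsilon(r)$ for every time $r$ during its service. So the conditional mean of $Y(s)$ is at least $(1-\eta)I(s)$.

For a small constant $\xi>0$, we have $e^{\xi x}\le1+(1+\eta)\xi x$ and $e^{-\xi x}\le1-(1-\eta)\xi x$ on $[0,\beta\bar c]$. Hence
$$E\,e^{\xi X(s)}\le Ce^{\xi(1+\eta)\rho'I(s)},\qquad E\,e^{-\xi Y(s)}\le e^{-\xi(1-\eta)^2I(s)} .$$
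Define $u_j\in[0,u]$ by $I(u_j)=\min(j,I(0))$. The intervals $[u_{j+1},u_j]$ with $0\le j\le I(0)$ cover $[0,u]$. On each of them, $X(s)-Y(s)\le X(u_{j+1})-Y(u_j)$. By the Cauchy–Schwarz inequality and the choice of $\eta$,
$$E\exp\Big(\tfrac\xi2\big(X(u_{j+1})-Y(u_j)\big)\Big)\le Ce^{-j/C}.$$
Summing over $j$ in (6) gives $E\,e^{\xi\mathcal W(u)/2}\le C$, uniformly in $u$, $n$ and $\Pi$. Markov's inequality proves (a).

**The exit.** We have $\epsilon=1$ from time $u_*=An(n^{1/a}-1)$ on. Every job stamped after $u_*$ is a whole fresh session, stamped at its arrival. So after $u_*$ the queue of jobs is an M/G/1 queue of load $\rho_h<1$, and its initial workload $\mathcal W(u_*)$ has bounded mean. It empties after a further time of bounded mean, and no session is then present. This proves (b). ∎
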